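# SPEED VERSUS STABILITY OF NEWTON-LIKE METHODS UNDER MILD DIFFERENTIABILITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We consider well-conditioned equations in an infinite-dimensional Hilbert space whose derivative is Hölder continuous with exponent $0<p<1$. A deterministic method may use values of the operator and of its derivative, but errors of size $\varepsilon$ in these values must change its result by only $O(\varepsilon^\alpha)$ as $\varepsilon\to0$. For $p^k<\alpha\le p^{k-1}$ we prove that the worst-case number of evaluations needed for accuracy $\delta$ has exact order $(\log 1/\delta)^{1/k}$. Without the stability requirement, $O(\log\log1/\delta)$ evaluations suffice. The optimal order is attained by the Newton-like iteration that computes the derivative $k$ times.

The results are applied to the efficiency and rounding error analysis of iterations.

## INTRODUCTION

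Let $F$ be an operator on a Banach space whose derivative is Hölder continuous with exponent $p$. To solve

$$F(x)=0 \tag{1}$$

one may fix integers $0=n_0<n_1<\cdots$, put $e_n=n_k$ for $n_k\le n<n_{k+1}$, and iterate

$$x_{n+1}=x_n-F'(x_{e_n})^{-1}F(x_n). \tag{2}$$

A computer produces instead a sequence

$$z_{n+1}=z_n-[F'(z_{e_n})+\Delta_n]^{-1}[F(z_n)+a_n]+q_n,\qquad z_0=x_0, \tag{3}$$

where $\Delta_n$, $a_n$ and $q_n$ are small errors. Argyros [2] studies (2), compares the efficiencies of two update schedules, and leaves the estimation of $\|x_n-z_n\|$ to the reader.

The two topics are linked. Updating the derivative makes (2) faster, but an error $\varepsilon$ in the point of evaluation becomes an error $\varepsilon^p$ in the derivative. Repeated updates give $\varepsilon^{p^2}$, $\varepsilon^{p^3}$, and so on, although the solution itself moves by only $O(\varepsilon)$. We ask whether this is a defect of (2) or a price that every fast method must pay.

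In $\mathbb R^d$ the loss can be avoided at the cost of a factor $d+1$ in the work. We show that in an infinite-dimensional Hilbert space, for $p<1$, no deterministic method avoids it. With $N$ evaluations and stability exponent $p^{k-1}$, the best worst-case number of correct digits has exact order $N^k$. Thus each factor $p$ surrendered in the exponent buys one power of $N$, and (2) is optimal at every level. The lower bound allows discontinuous methods with unlimited memory and arithmetic, and it requires only the final result to be stable. It concerns the limit $\varepsilon\to0$ for a fixed method, and says nothing about a method tuned to one known error level.

Iteration (2) goes back at least to Shamanskii [9]. Perturbed Newton iterations were analysed by Lancaster [6], by Rokne [8] in the Hölder case, and by Ypma [11]; see [4] for recent work on mixed precision. Those papers bound the errors of particular iterations. The closest work to our question is that of Ahn et al. [1], who proved trade-offs between work and reproducibility for gradient methods in convex minimisation; see also [12]. We know of no earlier bound of the present kind for methods that receive the whole derivative.

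Our proof borrows the hidden chains and random rotations of oracle complexity [5, 7, 10], and a sum over dyadic scales as in Assouad's embedding [3]. It uses them to compare two runs which may each know far more than one link of the chain per step.

## 1 PRELIMINARIES

Throughout, $0<p<1$, $E$ is a real Banach space, and $B$ is its closed unit ball.

**DEFINITION 1.** The class $\mathcal F$ consists of the $C^1$ maps $F:B\to E$ such that, for $x,y\in B$,

$$\|F(0)\|\le\tfrac1{10},\qquad \|F'(x)-I\|\le\tfrac1{10},\qquad \|F'(x)-F'(y)\|\le\tfrac1{10}\|x-y\|^p .$$

By the contraction principle each $F\in\mathcal F$ has a unique zero $x^\star$, and $\|x^\star\|\le1/9$.

**DEFINITION 2.** A *method with $N$ evaluations* is a list of Borel maps producing points

$$x_n=\phi_n(f_0,J_0,\dots,f_{n-1},J_{n-1})\in B,\qquad 0\le n\le N,$$

from answers $(f_n,J_n)\in E\times L(E)$. Its *result* is $x_N$. An *$\varepsilon$-run on $F$* is a run in which

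$$\|f_n-F(x_n)\|\le\varepsilon,\qquad \|J_n-F'(x_n)\|\le\varepsilon\qquad(n<N).$$

The $0$-run is called *exact*.

**DEFINITION 3.** The *error* $\delta$ of a method is the supremum of $\|x_N-x^\star\|$ over exact runs on $F\in\mathcal F$. Its *modulus* $\omega(\varepsilon)$ is the supremum of the distance between the results of an $\varepsilon$-run and the exact run on the same $F\in\mathcal F$. The method is *$\alpha$-stable* if $\omega(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$. The implied constant may depend on the method, and in particular on $N$.

The $C^{1,p}$ norm of a map will mean the sum of its supremum norm, that of its derivative, and the $p$-Hölder constant of its derivative. We need two lemmas.

**LEMMA 1.** *Let $E$ be a Hilbert space. There are a Hilbert space $K$ and a map $\Psi:B\to K$, with $C^{1,p}$ norm bounded in terms of $p$, having the following property. Let $X=\{\xi_i\}$ and $\tilde X=\{\tilde\xi_i\}$ be subsets of $B$. Assume that each has at most $N$ points, with mutual distances at least $\sigma\in(0,1]$. For scalars $a_i$ and vectors $v_i$ put*

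$$u=\sum_i\big(a_i\Psi(\xi_i)+\Psi'(\xi_i)v_i\big),$$

*and define $\tilde u$ likewise on $\tilde X$. Then, with $C=C(N,\sigma)$:*

(i) $|a_i|+\|v_i\|\le C\|u\|$;

(ii) *each $a_i\xi_i+v_i$ is within $C\|u-\tilde u\|$ of $0$ or of some $\tilde a_{i'}\tilde\xi_{i'}+\tilde v_{i'}$;*

(iii) *if $\operatorname{dist}(\xi_i,\tilde X)\ge s$ and $0<s\le\sigma$, then $\|v_i\|\le Cs^{-p}\|u-\tilde u\|$.*

PROOF: Use the Fock space maps

$$\operatorname{Exp}x=\bigoplus_{m\ge0}\frac{x^{\otimes m}}{\sqrt{m!}},\qquad \Gamma(x)=e^{-\|x\|^2/2}\operatorname{Exp}x .$$

Since $\langle\Gamma(x),\Gamma(y)\rangle=e^{-\|x-y\|^2/2}$, translations of $E$ act by unitary operators on the closed span of $\Gamma(E)$. In particular $\Gamma$ has bounded derivatives. Set

$$\Psi(x)=\operatorname{Exp}x\ \oplus\ \bigoplus_{\nu\ge0}2^{-\nu(1+p)}\,\Gamma(2^\nu x).$$

The $C^{1,p}$ bound follows from $\sum_\nu4^{-\nu p}\min(1,2^\nu t)^2\le C_p\,t^{2p}$.

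If $\psi=\langle g,\Psi(\cdot)\rangle$, then $\langle g,u\rangle=\sum_i(a_i\psi(\xi_i)+\psi'(\xi_i)v_i)$. Two kinds of test functions $\psi$ are available. Let $Q$ be a product of boundedly many affine functions with bounded coefficients. The identity

$$\prod_{i=1}^m\langle w_i,x\rangle=\big\langle\sqrt{m!}\,w_1\otimes\cdots\otimes w_m,\operatorname{Exp}x\big\rangle$$

represents $Q$ with $\|g\|\le C$. By translation invariance, for $s=2^{-\nu}$ it also represents $Q((x-z)/s)\,e^{-\|x-z\|^2/2s^2}$ with $\|g\|\le Cs^{-1-p}$.

For $z\ne w$ put $\lambda_{z,w}(x)=\langle x-w,z-w\rangle^2/\|z-w\|^4$. This function equals $1$ at $z$ and vanishes with its derivative at $w$.

Let $Y$ consist of $\xi_i$ and the point of $\tilde X$ at distance less than $\sigma/3$ from it, if there is one. The other points $w$ of $X\cup\tilde X$ are at distance at least $\sigma/3$ from $Y$. The polynomial

$$\psi=1-\prod_{z\in Y}\Big(1-\prod_w\lambda_{z,w}\Big)^2$$

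equals $1$ on $Y$, equals $0$ at the points $w$, and has zero derivative at all these points. Testing $u-\tilde u$ with $\psi(x)\langle x,e\rangle$, for unit vectors $e$, gives (ii). Taking $\tilde X$ empty and testing also with $\psi$ gives (i).

For (iii), decrease $s$ by a factor at most $2$ so that $s=2^{-\nu}$. Put $z=\xi_i$ and test with

$$\langle x-z,e\rangle\,e^{-\|x-z\|^2/2s^2}\prod_{w\in(X\cup\tilde X)\setminus\{z\}}\lambda_{z,w}(x).$$

Every $w$ satisfies $\|z-w\|\ge s$, so this is $s$ times a test function of the second kind. Hence $\|g\|\le Cs^{-p}$, while $\langle g,u-\tilde u\rangle=\langle v_i,e\rangle$. ∎

**LEMMA 2.** *Let $Z:K_0\to H$ be a uniformly distributed linear isometry, where $\dim K_0<\dim H<\infty$. Suppose that $Z$ is disclosed on a finite increasing sequence of subspaces, each determined measurably by the earlier disclosures and by data independent of $Z$. Let $W$ be the last subspace, and let $b\in H$, $\|b\|\le1$, be determined by all the disclosures and those data. Then*

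$$\mathbb E\,\operatorname{dist}(Z^*b,W)^2\le\frac{\dim K_0}{\dim H-\dim K_0}.$$

PROOF: By orthogonal invariance and induction on the disclosures, $Z|_{W^\perp}$ is conditionally a uniform isometry into $(ZW)^\perp$. Thus $\langle b,Zw\rangle^2$ has conditional mean at most $1/(\dim H-\dim K_0)$ for each unit $w\perp W$. Sum over an orthonormal basis of $W^\perp$. ∎

## 2 MAIN STABILITY RESULTS

We begin with iteration (2), started at $x_0=0$. Put

$$m_k=n_{k+1}-n_k,\qquad Q_k=\prod_{i<k}(1+pm_i),\qquad Q_0=1.$$

**PROPOSITION 1.** *Let $F\in\mathcal F$, and let $\Delta_n,a_n,q_n$ have norms at most $\varepsilon\le1/10$. Then (2) and (3) are well defined in $B$, and for $k\ge1$*

$$\|x_{n_k}-x^\star\|\le9^{-Q_k},\qquad \max_{n\le n_k}\|x_n-z_n\|\le(6\varepsilon)^{p^{k-1}}. \tag{4}$$

*Moreover,*

$$\sup_n\|x_n-z_n\|\le40\sup_{k\ge0}9^{-Q_k}\varepsilon^{p^k}. \tag{5}$$

PROOF: Let $t_n=\|x_n-x^\star\|$ and $A=F'(x_{e_n})$. We have

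$$x_{n+1}-x^\star=A^{-1}\int_0^1\big[A-F'(x^\star+t(x_n-x^\star))\big](x_n-x^\star)\,dt .$$

Hence $t_{n+1}\le\frac29t_n$ and $t_{n+1}\le\frac19(2t_{e_n})^pt_n\le t_{e_n}^pt_n$. As $t_0\le1/9$, this proves the first part of (4) and gives $\|x_n\|\le2/9$.

Let $d_n=\|z_n-x_n\|$ and $\tilde A=F'(z_{e_n})+\Delta_n$, so that $\|\tilde A-I\|\le1/5$. Then

$$z_{n+1}-x_{n+1}=\tilde A^{-1}\big[\tilde A(z_n-x_n)-F(z_n)+F(x_n)-a_n\big]+(A^{-1}-\tilde A^{-1})F(x_n)+q_n .$$

Taking norms,

$$d_{n+1}\le\tfrac38d_n+\tfrac58\big(\tfrac14t_nd_{e_n}^p+4\varepsilon\big)\le\max\big\{d_n,\ \tfrac14t_nd_{e_n}^p+4\varepsilon\big\}.$$

Since $d_0=0$, we get $d_n\le4\varepsilon$ for $n\le n_1$. The second part of (4) follows by induction on $k$, because $\frac14(6\varepsilon)^{p^k}+4\varepsilon\le(6\varepsilon)^{p^k}$. Substituting (4) in the recursion gives

$$d_n\le4\varepsilon+\tfrac14\sup_{k\ge1}9^{-Q_k}(6\varepsilon)^{p^k}.$$

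This keeps $z_n$ in $B$ throughout the induction and implies (5). ∎

The next proposition is the main step.

**PROPOSITION 2.** *Let $E$ be an infinite-dimensional Hilbert space. There is a constant $C_p$ with the following property. Let $N,k,L$ be positive integers and put $j=k+\lfloor N/L\rfloor$. If a method with $N$ evaluations has error*

$$\delta\le\exp\big(-C_p(3L+1)^j\big),$$

*then $\liminf_{\varepsilon\to0}\omega(\varepsilon)/\varepsilon^{p^k}>0$.*

PROOF: We build operators in $j$ stages. A stage is invisible until the preceding ones have been solved accurately, and it takes $L$ evaluations to cross using function values alone. We then show that each stage crossed more quickly raises the distance between two runs to the power $p$.

**Step 1. The operators.** Put $T=jL$. Let $H_0,\dots,H_T$ be mutually orthogonal finite-dimensional subspaces of $E$, called *layers*. Their dimensions will be fixed in Step 4. Write $x^l$ for the projection of $x$ on $H_l$, and $P_lx=x^0+\dots+x^l$. The layers with $(\mu-1)L<l\le\mu L$ form *stage* $\mu$.

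Let $0<\tau\le1$. By compactness, for each $l\ge1$ there is a finite-rank orthogonal projection $\Pi_l$ in $K$ that moves $\Psi(\xi)$ and $\Psi'(\xi)v$ by at most $\tau$ for all $\xi,v\in B\cap P_{l-1}E$. Set

$$\Phi_l(x)=x^{l-1}\oplus L^{-1}\Pi_l\Psi(P_{l-1}x)\ \in\ K_l:=H_{l-1}\oplus\Pi_lK,$$

and let $Z_l:K_l\to H_l$ be linear isometries.

Fix a smooth function $\chi$ of $\|z\|^2$ with $\chi(0)=1$ and $\chi(z)=0$ for $\|z\|\ge1/4$. For a small $r>0$ put $r_\mu=r^{(3L+1)^\mu}$. Given $y\in H_0$ with $\|y\|=r$, define $F=F_y=I-G$ stage by stage. The map $G$ takes values in $P_TE$, with $G^0=y$ and

$$G^l(x)=r_{\mu-1}^3\;\chi\!\left(\frac{P_{(\mu-1)L}F(x)}{r_{\mu-1}}\right)Z_l\Phi_l(x)\qquad(l\text{ in stage }\mu). \tag{6}$$

Note that $P_lF(x)$ depends only on $P_lx$.

Suppose that $P_{(\mu-1)L}G$ has $C^{1,p}$ norm at most $1/10$. Then the cutoff in (6) has $C^{1,p}$ norm $O(r_{\mu-1}^{-2})$. The direct sum of the $L$ maps $\Phi_l$ in stage $\mu$ has norm $O(1)$, so this stage contributes $O(r_{\mu-1})$ to the norm of $G$. These constants depend only on $p$. We can therefore fix $r=r(p)$ so that always $F_y\in\mathcal F$. We take $C_p=\log(4/r)$, which gives $\delta\le r_j/4$.

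Let $S_lb$ be the $H_{l-1}$-component of $Z_l^*b$. Put $\Lambda_l=S_1\cdots S_l$ and $\Lambda_0=I$; these maps have norm at most $1$. At the zero all cutoffs equal $1$, so $S_l(x^\star)^l=r_{\mu-1}^3(x^\star)^{l-1}$ in stage $\mu$. Hence $\|\Lambda_{\mu L}(x^\star)^{\mu L}\|=r_\mu$.

Call $x$ *$\mu$-accurate* if $\|P_{\mu L}(x-x^\star)\|\le r_\mu/2$. Such a point is also $0$-accurate, and

$$\|\Lambda_{\mu L}x^{\mu L}\|\ge r_\mu/2. \tag{7}$$

Since $P_{\mu L}G$ is $\frac1{10}$-Lipschitz in $P_{\mu L}x$, the inequality $\|P_{\mu L}F(x)\|\le r_\mu/3$ implies that $x$ is $\mu$-accurate.

**Step 2. Runs in which nearby points are merged.** Fix $h\in(0,1]$. For each layer $l\ge1$ keep a list of *centres*, initially empty. To answer at $x_n$, compute $(f_n,J_n)$ stage by stage from (6) and its derivative, with two changes.

(a) In the cutoff and its derivative, use the components of $f_n,J_n$ already computed in place of those of $F(x_n),F'(x_n)$. If $\|P_{(\mu-1)L}f_n\|\ge r_{\mu-1}/4$, both vanish. Stage $\mu$ then contributes zero, and we say it is *skipped*.

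(b) If the stage is not skipped, then for each of its layers $l$ take the first centre $\xi$ with $\|\xi-P_{l-1}x_n\|<h$. If there is none, append $\xi_{l,n}=P_{l-1}x_n$ to the list and take that. Use $Z_l\Phi_l(\xi)$ and $Z_l\Phi_l'(\xi)$ in place of the values at $x_n$.

Induction over the stages gives a constant $C_0=C_0(p,L,j)\ge1$ such that this is a $C_0h^p$-run on $F_y$. The same induction shows that $F_y-F_{\tilde y}$ and its derivative are bounded by $C_0\|y-\tilde y\|$ when the $Z_l$ are the same.

For $0<\varepsilon\le r_j/12$ put

$$\eta=\varepsilon/(2C_0),\qquad h=\eta^{1/p}.$$

Take $y,\tilde y$ of norm $r$ with $\|y-\tilde y\|=\eta$, and perform these runs on $F_y$ and on $F_{\tilde y}$. Objects of the second run carry a tilde, and accuracy in each run refers to its own operator. Both are $\varepsilon$-runs on $F_y$, so

$$\|x_N-\tilde x_N\|\le2\omega(\varepsilon). \tag{8}$$

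By (a), a point that creates a centre in stage $\mu$ is $(\mu-1)$-accurate. If $\omega(\varepsilon)\le r_j/4$, both results are $j$-accurate.

Let $W_{l,n}\subset K_l$ be the space of sums

$$\sum_{i<n}\big(a_i\Phi_l(\xi_{l,i})+\Phi_l'(\xi_{l,i})v_i\big),\qquad a_i\in\mathbb R,\ v_i\in P_{l-1}E, \tag{9}$$

where only indices $i$ that created a centre in layer $l$ occur. The first $n$ answers involve $Z_l$ only through its restriction to $W_{l,n}$.

For $b\in H_l$, write the orthogonal projection of $Z_l^*b$ on $W_{l,N}$ in the form (9), with coefficients $a_i(b),v_i(b)$ of least Euclidean norm. They are linear in $b$ and involve $Z_l$ only through its restriction to $W_{l,N}$. Define

$$M_{l,i}b=a_i(b)x_i^{l-1}+v_i(b)^{l-1}\in H_{l-1},$$

$$V_T=\operatorname{span}\{x_n^T:n\le N\},\qquad V_{l-1}=\operatorname{span}\{x_n^{l-1}:n\le N\}+\sum_iM_{l,i}V_l .$$

Then $\dim V_l\le(N+1)^{T+1}$.

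Put $e=(y-\tilde y)/\eta$. Call the pair of runs *$\sigma$-regular* if the following conditions hold for all $n\le N$ and $1\le l\le T$.

(R1) In each run, the centres in each list have mutual distances at least $\sigma$.

(R2) In each run, $\operatorname{dist}(Z_l^*x_n^l,W_{l,n})\le\tau$, and $\operatorname{dist}(Z_l^*b,W_{l,N})\le\tau\|b\|$ for all $b\in V_l$.

(R3) $\big|\langle x_n,e-\frac{\eta}{2r^2}y\rangle\big|\le\tau$ and $\big|\langle\tilde x_n,e+\frac{\eta}{2r^2}\tilde y\rangle\big|\le\tau$.

**Step 3. Regular runs separate.** We prove that for each $\sigma\in(0,1]$ there is $c(\sigma)>0$ such that, if the pair is $\sigma$-regular, both results are $j$-accurate and $\tau\le c(\sigma)\eta$, then

$$\|x_N-\tilde x_N\|\ge c(\sigma)\eta^{p^k}. \tag{10}$$

All constants in this step depend only on $\sigma,p,N,k,L$. They do not depend on $\eta$, $\tau$ or the dimensions.

The second component of a sum (9) is $L^{-1}\Pi_lu$, with $u$ as in Lemma 1. By (R1) and Lemma 1(i), $\|u-\Pi_lu\|\le C\tau\|u\|$. Thus $\|u\|\le2\|\Pi_lu\|$ for small $\tau$. Consequently every $w\in W_{l,N}$ has unique coefficients, and they are bounded by $C\|w\|$.

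We prove the following statement by induction on $m=0,\dots,k$, with constants $0<c_m\le\sigma$.

$(A_m)$ *Let $x_n$ be $\mu$-accurate and $\tilde x_{n'}$ be $0$-accurate. If $m=0$, or if $\mu L>n+(m-1)L$, then $\|P_{\mu L}(x_n-\tilde x_{n'})\|\ge c_m\eta^{p^m}$.*

For $0$-accurate points, $\langle x_n,y\rangle$ and $\langle\tilde x_{n'},\tilde y\rangle$ are at least $r^2/2$. So (R3) gives $\langle x_n-\tilde x_{n'},e\rangle\ge\eta/2-2\tau$. Since $e\in H_0$, this proves $(A_0)$.

Assume $(A_{m-1})$ and put $s=c_{m-1}\eta^{p^{m-1}}$. We claim that if $n\le N$ and $n+(m-1)L<l\le T$, then for all $b\in V_l$, $\tilde b\in\tilde V_l$ and $t\in\mathbb R$,

$$\|\Lambda_lb\|\le CD,\qquad D:=\|b-tx_n^l\|+s^{-p}\big(\|b-\tilde b\|+\tau\|b\|+\tau|t|\big). \tag{11}$$

We use induction on $n$. By (R2), $\|S_lb-\sum_iM_{l,i}b\|\le\tau\|b\|$. It therefore suffices to bound each $\|\Lambda_{l-1}M_{l,i}b\|$ by $CD$.

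First let $i\ge n$. By (R2) and uniqueness of coefficients, $a_i(x_n^l)$ and $v_i(x_n^l)$ are $O(\tau)$. By linearity,

$$\|M_{l,i}b\|\le C\big(\|b-tx_n^l\|+\tau|t|\big)\le CD.$$

This already settles the case $n=0$.

Now let $i<n$. Form $u$ and $\tilde u$ as in Lemma 1 from the centres of layer $l$ and the coefficients of $b$ and $\tilde b$. Both runs use the same $Z_l$. Hence (R2) and the bound on $u-\Pi_lu$ give

$$\|u-\tilde u\|\le C\gamma,\qquad \gamma:=\|b-\tilde b\|+\tau\|b\|.$$

Let $l$ lie in stage $\mu$. Then $x_i$ is $(\mu-1)$-accurate, and $(\mu-1)L\ge l-L>i+(m-2)L$. The centres of the second run come from $0$-accurate points. By $(A_{m-1})$, the centre $\xi_{l,i}$ is at distance at least $s$ from all centres of the second run in layer $l$. Lemma 1(iii) yields

$$\|M_{l,i}b-a_i(b)x_i^{l-1}\|\le\|v_i(b)\|\le Cs^{-p}\gamma\le CD .$$

By Lemma 1(ii) there is $\hat b\in\tilde V_{l-1}$, equal to $0$ or to some $\tilde M_{l,i'}\tilde b$, with $\|M_{l,i}b-\hat b\|\le C\gamma$. Also $\|M_{l,i}b\|+|a_i(b)|\le C\|b\|$.

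Since $l-1>i+(m-1)L$, we may apply (11) with $(n,l,b,\tilde b,t)$ replaced by $(i,\,l-1,\,M_{l,i}b,\,\hat b,\,a_i(b))$. This gives $\|\Lambda_{l-1}M_{l,i}b\|\le CD$ and proves (11).

Under the hypotheses of $(A_m)$, take $l=\mu L$, $b=x_n^l$, $\tilde b=\tilde x_{n'}^l$ and $t=1$. By (7) and (11),

$$r_\mu/2\le Cs^{-p}\big(\|x_n^l-\tilde x_{n'}^l\|+2\tau\big).$$

As $s^p=c_{m-1}^p\eta^{p^m}$ and $\eta\le\eta^{p^m}$, statement $(A_m)$ follows when $\tau/\eta$ is small enough.

Finally $jL>N+(k-1)L$, so $(A_k)$ applies to the two results and gives (10).

**Step 4. Regular runs exist.** Suppose that $\liminf\omega(\varepsilon)/\varepsilon^{p^k}=0$. Put $R=N^2T(N+1)^{NT}$ and $\sigma_1=1$. For $\nu=1,\dots,10R$ in turn, choose $\varepsilon_\nu\le r_j/12$ whose associated numbers $\eta_\nu,h_\nu$ satisfy

$$h_\nu<\sigma_\nu,\qquad \omega(\varepsilon_\nu)\le r_j/4,\qquad 2\omega(\varepsilon_\nu)<c(\sigma_\nu)\eta_\nu^{p^k}, \tag{12}$$

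and set $\sigma_{\nu+1}=h_\nu$. Then fix $\tau\le\min\{1,\min_\nu c(\sigma_\nu)\eta_\nu\}$.

Take the $Z_l$ independent and uniform. Independently of them, take $(y,\tilde y)$ with the rotation invariant distribution on pairs of vectors in $H_0$ of norm $r$ at distance $\eta_\nu$. Each of $y,\tilde y$ is uniform on the sphere, whatever $\nu$ is.

The first run is determined by $y$ and the $Z_l$. Given these, $e-\frac{\eta}{2r^2}y$ is uniform on a sphere of radius at most $1$ in $H_0\cap y^\perp$. Its inner product with $x_n$ therefore has mean square at most $1/(\dim H_0-1)$. The second run is symmetric. For large $\dim H_0$, condition (R3) fails with probability at most $1/5$.

Now choose $\Pi_1,\dim H_1,\Pi_2,\dim H_2,\dots$ in this order. Apply Lemma 2 to the vectors $x_n^l$ and to an orthonormal basis of $V_l$, regarding $y$ and the other isometries as independent data. If each $\dim H_l$ is large compared with $\dim K_l$, Markov's inequality shows that (R2) fails with probability at most $1/5$. These choices work for all $\nu$ at once.

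It remains to secure (R1). Fix $y$ and the $Z_l$. A run is determined, without reference to $h$, by recording for each query and layer whether it was skipped and, if not, the index of the centre used. As $h$ varies there are at most $(N+1)^{NT}$ runs. So at most $R$ numbers occur as distances between centres in a common list.

If the run with threshold $h_\nu$ violates (R1) for $\sigma_\nu$, one of these numbers lies in $[h_\nu,\sigma_\nu)$. These intervals are disjoint, so at most $R$ of the $10R$ indices are bad. Averaging, we find an index $\nu$ for which each run violates (R1) with probability at most $1/10$.

For this $\nu$, a $\sigma_\nu$-regular pair occurs with probability at least $2/5$. For such a pair, (8) and (10) contradict (12). ∎

We can now state the main result.

**THEOREM 1.** *Let $E$ be an infinite-dimensional real Hilbert space and $0<p<1$. Let $1\le k\le N$ and $p^k<\alpha\le p^{k-1}$. Denote by $\delta_\alpha(N)$ the infimum of the errors on $\mathcal F$ of all $\alpha$-stable methods with $N$ evaluations. Then*

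$$\Big(1+\frac{pN}{2k}\Big)^k\ \le\ \log\frac1{\delta_\alpha(N)}\ \le\ C_p\min\Big\{(3N+4)^k,\ \Big(\frac{7N}{k}\Big)^{2k}\Big\}. \tag{13}$$

*In particular, the least number of evaluations with which an $\alpha$-stable method reaches error $\delta$ is*

$$\Theta\big((\log1/\delta)^{1/k}\big)\qquad(\delta\to0),$$

*with constants depending only on $p$ and $k$. This order is attained by (2) with $k$ evaluations of the derivative, spaced as evenly as possible.*

PROOF: Run (2) with $n_k=N$ and all $m_i\ge\lfloor N/k\rfloor\ge N/(2k)$. Extend it to arbitrary data by returning $0$ whenever a step is undefined or leaves $B$. By (4), this method is $p^{k-1}$-stable and has error at most $9^{-Q_k}$. This gives the left inequality.

An $\alpha$-stable method has $\omega(\varepsilon)=o(\varepsilon^{p^k})$, so it must violate the hypothesis of Proposition 2 for every $L$. For $L=N+1$ we have $j=k$. For $L=\lfloor N/k\rfloor+1$ we have $j<2k$ and $3L+1\le7N/k$. These two choices give the right inequality. ∎

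The case $k=1$ says that a stability exponent greater than $p$ forces linear convergence in the worst case. Under that requirement the chord method is optimal up to a constant factor in the work.

## 3 ERROR ANALYSIS AND APPLICATIONS

The efficiency used in [2] is the logarithm of the order divided by the number of evaluations per step. Positive efficiency, uniformly on $\mathcal F$, corresponds to an error of at most $\exp(-cq^N)$ after $N$ evaluations, for some $c>0$ and $q>1$. By (4), Newton's method has this property with $q=1+p$, and its $N$-th iterate is $p^{N-1}$-stable. Exponential decay of the stability exponent cannot be avoided.

**PROPOSITION 3.** *Let $E$ be an infinite-dimensional Hilbert space and $q>1$. There is $\beta=\beta(q)>0$ such that, for each $c>0$ and all large $N$, a method with $N$ evaluations and error at most $\exp(-cq^N)$ is not $\alpha$-stable for any $\alpha>p^{\beta N}$.*

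PROOF: Choose $\beta\in(0,1)$ with $(7/\beta)^{2\beta}<q$, and put $k=\lceil\beta N\rceil$. For large $N$,

$$C_p(7N/k)^{2k}\le C_p(7/\beta)^{2\beta N+2}<cq^N.$$

By (13) the method is not $\alpha$-stable for any $\alpha>p^k$, and $p^k\le p^{\beta N}$. ∎

We return to the estimate left open in [2]. For a given schedule, let $\Omega(\varepsilon)$ be the supremum of $\|x_n-z_n\|$ over all $n$, all $F\in\mathcal F$, and all errors in (3) of norm at most $\varepsilon$. The bound (5) is sharp up to the constant multiplying $Q_k$, already for scalar equations.

**PROPOSITION 4.** *Let $E=\mathbb R$. There is $C=C(p)$ such that, for every schedule and $0<\varepsilon\le1/10$,*

$$\sup_{k\ge0}e^{-CQ_k}\varepsilon^{p^k}\le\Omega(\varepsilon)\le40\sup_{k\ge0}9^{-Q_k}\varepsilon^{p^k}.$$

*In particular, if the derivative is updated every $m$ steps, then as $\varepsilon\to0$*

$$\log\frac1{\Omega(\varepsilon)}\asymp\Big(\log\frac1\varepsilon\Big)^{\vartheta},\qquad\vartheta=\frac{\log(1+pm)}{\log(m+1/p)}<1 .$$

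PROOF: Only the lower bound needs proof. The term $k=0$ is obtained by taking $q_0=\varepsilon$.

Start with $\xi_0=0$, $F(0)=-1/10$ and $F'(0)=1$. Given $F$ on $[0,\xi_k]$, continue it by

$$F'(x)=F'(\xi_k)-c(x-\xi_k)^p,$$

perform $m_k$ steps of (2), and let $\xi_{k+1}$ be the last iterate. As long as $F'\ge9/10$, the iterates increase, $F$ stays negative, and $|F|$ drops by a factor at least $10$ at each step. Hence each interval $[\xi_k,\xi_{k+1}]$ is at most one ninth as long as the preceding one.

Summing geometric series shows that the total variation and the $p$-Hölder constant of $F'$ are $O(c)$. Extend $F'$ by constants outside $[0,x^\star]$, where $x^\star=\lim\xi_k$. For small $c=c(p)$ we obtain $F\in\mathcal F$. By subadditivity of $t^p$,

$$F'(\xi_k)-F'(x)\ge c(x-\xi_k)^p\qquad(\xi_k\le x\le x^\star).$$

Commit a single error, so that $z_{n_1}=\xi_1+\varepsilon(x^\star-\xi_1)$. Put $d_n=z_n-x_n$ and $u_k=x^\star-\xi_k$. For $k\ge1$ and $n_k\le n<n_{k+1}$, write $A=F'(\xi_k)$ and $\tilde A=F'(z_{n_k})$. By concavity and induction, $x_n\le z_n\le x^\star$ and

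$$d_{n+1}=\frac1A\int_{x_n}^{z_n}\big(A-F'(x)\big)\,dx+|F(z_n)|\,\frac{A-\tilde A}{A\tilde A}.$$

Both terms are nonnegative. We have $|F(z_{n_k})|\ge0.9(u_k-d_{n_k})$, and $x_n-\xi_k\ge0.9u_k$ for $n>n_k$. Therefore

$$d_{n_k+1}\ge\tfrac c2u_kd_{n_k}^p,\qquad d_{n+1}\ge\tfrac c2u_k^pd_n\quad(n_k<n<n_{k+1}).$$

The same inequalities hold, for all $k\ge0$, with the constant sequence $x^\star$ in place of $z_n$.

Put $\kappa=(c/2)^{1/p}$ and $\rho=\kappa x^\star\ge\kappa/10$. Induction gives first $\kappa u_k\ge\rho^{Q_k}$, and then $\kappa d_{n_k}\ge\rho^{Q_k}\varepsilon^{p^{k-1}}$ for $k\ge1$. One more step gives

$$\kappa d_{n_k+1}\ge\rho^{(1+p)Q_k}\varepsilon^{p^k},$$

which is the required bound. The last assertion follows by minimising $(1+pm)^k+p^k\log(1/\varepsilon)$ over $k$. ∎

**EXAMPLE 1.** Take $p=1/2$, as in the example of [2]. In an infinite-dimensional Hilbert space, the optimal costs for stability of order $\varepsilon$, $\varepsilon^{1/2}$ and $\varepsilon^{1/4}$ have orders

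$$\log(1/\delta),\qquad(\log1/\delta)^{1/2},\qquad(\log1/\delta)^{1/3}.$$

In Proposition 4, Newton's method has $\vartheta=\log(3/2)/\log3\approx0.369$, while the two-step method of [2] has $\vartheta=1/2$. So the two-step method has the better modulus as well as the better efficiency. Neither has a Hölder modulus uniformly in $n$.

**EXAMPLE 2.** The assumption on the dimension in Theorem 1 is needed. In $\mathbb R^d$, replace $F'(x_n)$ in Newton's method by a forward difference matrix. Prescribe the increment so small that this matrix is within $\frac1{10}9^{-p(1+p)^n}$ of $F'(x_n)$ for every $F\in\mathcal F$. The first calculation in Proposition 1 then gives

$$\|x_n-x^\star\|\le9^{-(1+p)^n}.$$

For small $\varepsilon$, each step is a Lipschitz function of $x_n$ and of $d+1$ values of $F$. The method is therefore $1$-stable, and it needs only $O(d\log\log1/\delta)$ evaluations.

The factor $d$ cannot be replaced by a constant if the modulus is also to be bounded independently of $d$. Indeed, the proof of Proposition 2 takes place in a finite-dimensional space whose dimension depends only on $p,N,k,L$ and $\omega$. It therefore applies to any family of methods on the Euclidean spaces $\mathbb R^d$, with $\delta$ and $\omega$ taken as suprema over $d$.
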